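# A BARRIER PROOF OF ADAM'S DIVERGENCE: NEAR-MINIMAL HETEROGENEITY WITHOUT STABILITY ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under strong growth, $\sum_{i=1}^n\|\nabla f_i\|^2\le D_1\|\nabla f\|^2$, the ratio $D_1/n\ge1$ measures how far the component gradients are from agreeing. Anonymous (2026) proved that Adam can diverge on positive-definite quadratics with a common minimizer while $D_1/n\downarrow1$, under cyclic order, IID minibatches and random reshuffling. That proof finds an outward ray of an averaged field, shows that the ray is linearly stable, and passes to the iterates through a deterministic and a stochastic transfer theorem. We prove the same theorem with none of these steps. On one explicit family, a coordinate that comes close to a rising barrier is pushed away from it, except shortly after one particular component is sampled. The argument is pathwise and treats the three protocols and all $0\le\beta_1\le\beta_2<1$ together. Probability is used only to count how often each component occurs. We also derive the sharp scalar drift inequality of the same work by expanding one square.

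## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) normalizes each coordinate separately, so a small gradient seen often can outweigh a large gradient seen rarely (Reddi et al., 2018). For a finite sum $f=n^{-1}\sum_if_i$, one might hope to exclude this through strong growth (Schmidt & Le Roux, 2013):

$$\sum_{i=1}^n\|\nabla f_i(x)\|^2\le D_1\|\nabla f(x)\|^2\qquad\text{for all }x.\tag{1}$$

Let $C=D_1/n$ for the least such $D_1$. Then $C-1$ is the worst relative variance of a sampled gradient. Anonymous (2026) showed that $C<2$ gives convergence for strongly convex problems in one dimension. The main divergence theorem of that work, its Theorem 4, shows that no bound $C\le1+\delta$ with $\delta>0$ suffices in every dimension. We know of no other proof of this theorem, and our purpose is to give an elementary one.

**Contributions.**

- **Divergence by a barrier** (Section 3). We prove Theorem 4 of Anonymous (2026) in full, from two short lemmas and a first-crossing argument. The conclusion is slightly stronger. One family serves all three protocols, the neighborhood of starting directions has a fixed $\ell_\infty$ radius, and reshuffling diverges for every sequence of permutations.
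- **The scalar inequality by a square** (Section 4). We reprove Theorem 1 of that work, including its sharpness, with one formula for all $\epsilon\ge0$. This part is independent of the first.

Table 1: Ingredients of the two divergence proofs. Numbers in the middle column refer to Anonymous (2026).

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Uphill motion | Stationary stream with negative drift and positive shift derivative (Lemma 1; E.1, E.3) | Two geometric series |
| Control of direction | Three spectral blocks of the angular Jacobian (E.1) | Not needed |
| Cyclic iterates | Moment tracking, Lyapunov equation, joint first exit (Thm. 17) | First crossing of one coordinate |
| Random iterates | Poisson equation, stopped supermartingales (Thm. 19) | The same argument, with a count of labels |
| $\beta_1=\beta_2=0$ | Separate constructions (E.2, E.3) | No separate case |

**The mechanism.** To prove divergence we need not know where the iterates go. Adam has bounded speed, which bounds every coordinate from above. It remains to bound the coordinates from below, and for this only the nearly lowest ones matter. We choose the quadratic so that such a coordinate receives exactly the same negative partial derivative from $n-1$ of the $n$ components. If $n$ is much longer than Adam's memory, the remaining component is forgotten most of the time, and the coordinate rises.

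## 2 SETUP

**Adam.** Put $q=\beta_1$ and $b=\beta_2$, and call the pair *admissible* if $0\le q\le b<1$. At time $t\ge0$ the algorithm receives a batch $B_t$ of labels, and $G_t$ is the average of $\nabla f_i(x_t)$ over this batch. Started from zero moments, Adam sets $x_{t+1}=x_t-\gamma_tu_t$, where coordinatewise

$$u_t=\frac{\alpha_t\sum_{l=0}^tq^lG_{t-l}}{\big(\alpha_t'\sum_{l=0}^tb^lG_{t-l}^2\big)^{1/2}+\epsilon}.\tag{2}$$

Here $\epsilon\ge0$, $0^0=1$ and $0/0=0$. Raw moments have $\alpha_t=1-q$ and $\alpha'_t=1-b$. Bias correction divides these by $1-q^{t+1}$ and $1-b^{t+1}$. We use only that $\alpha_t\in[1-q,1]$ and $\alpha_t'\in[1-b,1]$, so both conventions are covered.

**Protocols and schedules.** Under *cyclic order* and *reshuffling*, batches are single labels and each epoch is a permutation of $1,\dots,n$, fixed in the first case and freshly drawn in the second. An *IID minibatch* consists of $s$ independent uniform labels. A schedule is *nonsummable* if $\gamma_0\ge\gamma_1\ge\dots>0$ and $\sum_t\gamma_t=\infty$. This includes the schedules of Anonymous (2026), whose steps are $\eta_k/n$ throughout epoch $k$, or $\eta_k$ on the $k$-th minibatch.

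## 3 DIVERGENCE NEAR MINIMAL HETEROGENEITY

**Theorem 1** (Divergence with $D_1/n\downarrow1$; cf. Anonymous, 2026, Theorem 4)**.** *Fix an admissible pair and a batch size $s$. There is a sequence of positive-definite quadratic finite sums with common minimizer $0$, fixed $n$, dimension $p\to\infty$ and $C\downarrow1$. Their average Hessians are nonseparable and have condition number greater than $p$.*

*Each sum has a constant $K$ with the following property. Take any $\epsilon\ge0$, either bias convention, any nonsummable schedule and any $r\ge K(\gamma_0+\epsilon)$. Let $e=\mathbf 1$, and consider the starting points with $\|x_0/r-e\|_\infty\le1/2$.*

*(i) For every sequence of epoch permutations, and hence under cyclic order and reshuffling, $\|x_t\|\to\infty$ from all these points.*

*(ii) Under IID minibatches of size $s$, with probability at least $1-K\exp(-r/(K\gamma_0))$, $\|x_t\|\to\infty$ from all these points simultaneously.*

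**Construction.** Write $x=(y,z)$, with a *tail* $y\in\mathbb R^M$ and a *head* $z\in\mathbb R$, so that $p=M+1$. Split the tail into equal groups $I_1,\dots,I_n$. Let $\bar y$ be the mean of $y$, and $\bar y_i$ its mean over $I_i$. For a large constant $a$, put $h=a\bar y-z$ and $h_i=a\bar y_i-z$, and define

$$f_i(x)=h_i^2-\tfrac12h^2+\tfrac12\bar y^2+\tfrac12\|y-\bar y\mathbf 1\|^2.\tag{3}$$

Only the first term depends on $i$, and it involves no tail coordinate outside $I_i$. Hence

$$M\,\partial_{y_j}f_i=-\phi_j+2an\,h_i\,\mathbf 1_{\{j\in I_i\}},\qquad \phi_j:=ah-\bar y+M(\bar y-y_j).\tag{4}$$

We call the second term in (4) the *spike*.

The layout, with one head carrying the gradient energy and a large tail split into $n$ groups, is due to Anonymous (2026). The new points are the choice (3), which makes $\phi_j$ independent of $i$ at every point, and the argument that this permits.

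*Proof idea.* The last term of (3) controls $h_i-h$ with a factor $O(M^{-1/2})$. This gives positive definiteness and $C=1+O(1/M)$.

Let $\tau_t=r+\sum_{k<t}\gamma_k$. Bounded speed gives $\|x_t\|_\infty\le R\tau_t$, and we claim that the whole tail stays above a barrier $c\tau_t$. As long as it does, $h\ge(ac-R)\tau_t$, which is large when $a$ is large. So $\phi_j\ge\tau_t$ for each coordinate $j$ close to the barrier.

For such a coordinate a spike is at most $O(n)$ times $\phi_j$, and Adam forgets it geometrically fast. It therefore spoils only a small fraction of the steps. On the other steps the coordinate rises at speed at least $3c$, while the barrier rises at speed $c$. Appendix A gives the complete proof. □

## 4 THE SCALAR INEQUALITY

Let $(d_t)_{t\in\mathbb Z}$ be a strictly stationary scalar stream with mean $\mu\ne0$ and $C=\mathbb Ed_t^2/\mu^2<\infty$. Define

$$m_t=(1-q)\sum_{l\ge0}q^ld_{t-l},\qquad v_t=(1-b)\sum_{l\ge0}b^ld_{t-l}^2,\qquad J_\epsilon=\operatorname{sgn}(\mu)\,\mathbb E\frac{m_t}{\sqrt{v_t}+\epsilon}.$$

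**Theorem 2** (Stationary drift; cf. Anonymous, 2026, Theorem 1)**.** *Let the pair be admissible, and suppose $v_t>0$ almost surely and $\mathbb E|\log v_t|<\infty$. For every $\epsilon\ge0$,*

$$J_\epsilon\ge\frac{2-C}{C+2\epsilon/|\mu|}.\tag{5}$$

*In particular $J_0\ge2/C-1$, and $J_\epsilon>0$ when $C<2$. For each $C\ge1$ and all large $n$, some stream of period $n$ and ratio $C$, taken at a uniform phase, has $J_0\le2/C-1+O_{C,\bar b}(\log n/n)$, uniformly over $0\le q\le b\le\bar b<1$.*

*Proof idea.* Normalize $\mu=1$ and let $u=m/(\sqrt v+\epsilon)$. We use the two moment bounds of the original proof, $\mathbb Eu^2\le1$ and $\mathbb E\sqrt v\ge1$. That proof continues with a covariance inequality, a case distinction, a quadratic root and a monotonicity argument. Here it suffices to expand $\mathbb E(1+u-2\sqrt v/C)^2\ge0$. Appendix B proves the moment bounds, (5) and sharpness. □

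## 5 RELATED WORK

**The closest result.** Apart from the small strengthenings noted above, both theorems are due to Anonymous (2026). For its own family, that paper's transfer theorems also identify the limiting direction and speed. Those conclusions are not part of its Theorem 4, and we do not prove them for (3). We also do not revisit its conditioning thresholds or its convergence theorems. Our constants are crude, and our instances are much larger than its certified ones.

**Divergence.** Opposing one rare large gradient to many small ones is the idea of Reddi et al. (2018). Versions of it appear in Zhang et al. (2022; 2026), in Wang & Klabjan (2022), and in the random constructions of Anonymous (2026). Heilman & Mohanty (2026) use steady-state moments to obtain online counterexamples for all memory parameters. Except for Anonymous (2026), these counterexamples are one-dimensional and do not address strong growth with $C$ near one.

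**Confinement arguments.** Cones in which stochastic signs fail to make progress occur in the signSGD example of Karimireddy et al. (2019), as analyzed by Safaryan & Richtárik (2021). Kim (2026) confines scalar Adam to a half-line over a finite horizon. Examining the first coordinate to cross a barrier is the classical method for comparison theorems (Walter, 1970). The speed bound in Lemma 1(a) is standard; see, for example, Zhang et al. (2022, Lemma F.2).

## 6 CONCLUSION

Divergence as $D_1/n\downarrow1$ follows from two properties of Adam. Its speed is bounded, and it moves at a definite speed against a gradient that has recently been almost constant. The proof uses nothing else about the update rule, and it uses nothing about the sampling except the frequency of each label.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## REPRODUCIBILITY STATEMENT

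Appendices A and B contain the full proofs. They rely on no computation and on no result of Anonymous (2026).

## GUIDE TO THE PROOFS

Appendix A proves Theorem 1 from a lemma on the update (A.1), a lemma on the quadratics (A.2), the barrier (A.3) and a count of labels (A.4). Appendix B proves Theorem 2.

**Order of choices.** Given $(q,b)$, fix $\rho>1$ with $b\rho^2<1$. Then $q\rho<1$ as well. Put

$$R=\frac2{1-b},\qquad \delta=\frac{1-q\rho}2,\qquad c=\frac{(1-q)\sqrt{1-b\rho^2}}{18},\qquad a=\frac{2R}c.$$

Thus $R\ge2$, $\delta\le1/2$, $c\le1/18$ and $a\ge2$. Given $s$, choose positive integers $L$ and $n$ with

$$RLs<cn,\qquad 8a^2Rn\le\delta\rho^L.\tag{6}$$

Taking $n=L^2$ with $L$ large satisfies both. Next, $M$ is any multiple of $n$ with $M\ge M_0:=256a^2n$. The radius $r$ is chosen last.

## A PROOF OF THE DIVERGENCE THEOREM

### A.1 TWO PROPERTIES OF THE UPDATE

**Lemma 1** (Bounded speed and forgetting)**.** *Let $u_t$ be given by (2) for arbitrary scalar inputs $G_0,\dots,G_t$.*

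*(a) $|u_t|\le R/2$.*

*(b) Suppose $g>0$, $g\ge\epsilon$ and $|G_{t-l}+g|\le\delta\rho^lg$ for $0\le l\le t$. Then $u_t\le-3c$.*

*Proof.* (a) By $q\le b$ and Cauchy–Schwarz,

$$\Big|\sum_l q^lG_{t-l}\Big|\le\sum_l b^l|G_{t-l}|\le(1-b)^{-1/2}\Big(\sum_l b^lG_{t-l}^2\Big)^{1/2}.$$

Since $\alpha_t\le1$ and $\alpha_t'\ge1-b$, this gives $|u_t|\le1/(1-b)$.

(b) We have $\sum_lq^lG_{t-l}\le-g+\delta g/(1-q\rho)=-g/2$, so the numerator of (2) is at most $-(1-q)g/2$. The denominator is positive because $G_t\ne0$. Since $|G_{t-l}|\le2\rho^lg$ and $\epsilon\le g$, it is at most $3g/\sqrt{1-b\rho^2}$. The quotient is therefore at most $-3c$. □

### A.2 POSITIVITY AND GROWTH

**Lemma 2** (Geometry of the family)**.** *The forms (3) are positive definite and satisfy $1<C\le1+M_0/M$. Their average Hessian is nonseparable and has condition number greater than $p$.*

*Proof.* Put $w=y-\bar y\mathbf 1$, $\Delta_i=h_i-h$ and $\sigma=a\sqrt{n/M}\le1/16$. Then

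$$f_i=F+E_i,\qquad F=\tfrac12\big(h^2+\bar y^2+\|w\|^2\big),\qquad E_i=2h\Delta_i+\Delta_i^2.$$

The linear form $\Delta_i$ is $a$ times the mean of $w$ over $I_i$. Hence $|\Delta_i|\le\sigma\|w\|\le\sigma\|x\|$, and so $\|\nabla\Delta_i\|\le\sigma$. It follows that $|E_i|\le2\sigma(h^2+\|w\|^2)\le F/4$. Since $F$ is positive definite, so is $f_i$.

Let $Q=\max(|h|,\|w\|)$. The head entry of $\nabla F$ is $-h$. Its tail is $w$ plus a multiple of $\mathbf 1$, and $w\perp\mathbf 1$. Thus $\|\nabla F\|\ge Q$. Using $\|\nabla h\|^2=1+a^2/M\le4$, we also have

$$\|\nabla E_i\|\le2\sigma|h|+4|\Delta_i|+2\sigma|\Delta_i|\le8\sigma Q\le Q/2.$$

Therefore $\|\nabla f\|\ge Q/2$. The variance of $\nabla f_i$ over $i$ equals that of $\nabla E_i$, so

$$\frac1n\sum_i\|\nabla f_i\|^2-\|\nabla f\|^2\le64\sigma^2Q^2\le256\sigma^2\|\nabla f\|^2=\frac{M_0}M\|\nabla f\|^2.$$

By (4), the component gradients differ at $x=\mathbf 1$. Hence $C>1$.

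Finally, $\partial_zf=-h$ depends on $y$, so the Hessian is not diagonal. The Rayleigh quotient $2f(x)/\|x\|^2$ equals $1$ at $(0,1)$ and $1/(M+a^2)$ at $(\mathbf 1,a)$. The condition number is thus at least $M+a^2>p$. □

### A.3 THE BARRIER

Put $\theta=c/M$ and $\omega=\theta/(3RL)$. Let $\Lambda$ be a common Lipschitz constant, in the $\ell_\infty$ norm, of the linear forms $\phi_j$. Set

$$K_0=\max\Big\{M,\ \frac1\omega,\ \frac{2\Lambda R}{\delta(\rho-1)}\Big\}.$$

Let $\xi_t^i=1$ if label $i$ occurs in $B_t$, and $\xi^i_t=0$ otherwise. The next statement is deterministic.

**Proposition 1** (The tail stays above the barrier)**.** *Suppose that, for some $0\le\nu\le s/n$ and $N\ge0$,*

$$\Big|\sum_{t<T}(\xi_t^i-\nu)\Big|\le N+\omega T\qquad\text{for all }i\text{ and }T.\tag{7}$$

*Let the schedule be nonsummable, let $r\ge K_0\big((1+N)\gamma_0+\epsilon\big)$, and let $x_0/r\in[2c,R]^p$. Put $\tau_t=r+\sum_{k<t}\gamma_k$. Then $y_{t,j}\ge c\tau_t$ for all $t$ and $j$. In particular, $\|x_t\|\to\infty$.*

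*Proof.* Lemma 1(a) gives, for all $0\le l\le t$,

$$\|x_{t-l}\|_\infty\le R\tau_t,\qquad\|x_t-x_{t-l}\|_\infty\le R\gamma_0l.\tag{8}$$

Suppose the claim fails. Let $T$ be the first time at which some tail coordinate has $y_{T,j}<c\tau_T$. Fix such a $j$, and let $I_i$ be its group. Let $k<T$ be the last time with $y_{k,j}\ge(c+\theta)\tau_k$. It exists because $y_{0,j}\ge2cr$.

Call a step $t\in[k,T)$ *good* if $t\ge k+L$ and label $i$ is absent from $B_{t-L+1},\dots,B_t$. Call the other steps in $[k,T)$ *bad*.

*Good steps move upward.* Let $t$ be good. Since $k<t<T$, at $x_t$ we have $\bar y\ge c\tau_t$ and $y_j<(c+\theta)\tau_t$. By (8), $h\ge(ac-R)\tau_t=R\tau_t$. Hence

$$\phi:=\phi_j(x_t)\ge(aR-R-M\theta)\tau_t\ge\tau_t\ge r.$$

By (4), $MG_{t-l,j}$ differs from $-\phi$ by two terms. The first is the change in $\phi_j$. By (8), the inequality $l\le\rho^l/(\rho-1)$ and the bound $\phi\ge r\ge K_0\gamma_0$,

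$$|\phi_j(x_{t-l})-\phi|\le\Lambda R\gamma_0l\le\tfrac12\delta\rho^l\phi.$$

The second is the spike, multiplied by the share of label $i$ in $B_{t-l}$. It vanishes for $l<L$. For $l\ge L$, (8) and (6) bound its absolute value by

$$2an(a+1)R\tau_t\le4a^2Rn\,\phi\le\tfrac12\delta\rho^l\phi.$$

Lemma 1(b) now applies with $g=\phi/M\ge r/M\ge\epsilon$, and gives $-u_{t,j}\ge3c$.

*Bad steps have little weight.* By (7), for either sign, all partial sums of $\pm(\xi_t^i-\nu)-\omega$ are at most $N$. Since $\gamma_t$ is nonincreasing, summation by parts bounds the corresponding $\gamma_t$-weighted partial sums by $N\gamma_0\le\omega r$. Thus $\big|\sum_{t<T'}\gamma_t(\xi_t^i-\nu)\big|\le\omega\tau_{T'}$ for every $T'$. Applying this at $k$ and at $T$, with $S=\tau_T-\tau_k$, gives

$$\sum_{k\le t<T}\gamma_t\xi_t^i\le\nu S+2\omega\tau_T.$$

Let $W$ be the sum of $\gamma_t$ over bad steps. Those with $t<k+L$ contribute at most $L\gamma_0\le L\omega\tau_T$. Every other bad step comes $0$ to $L-1$ steps after an occurrence of $i$ in $[k,T)$, and its step size is no larger than the one at that occurrence. Hence $W\le L\nu S+3L\omega\tau_T$. By (6) and the definition of $\omega$,

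$$RW\le cS+\theta\tau_T.$$

*No crossing occurs.* On a bad step, $-u_{t,j}\ge-R/2\ge3c-R$. Summing over $[k,T)$ gives

$$y_{T,j}\ \ge\ y_{k,j}+3cS-RW\ \ge\ (c+\theta)\tau_k+2cS-\theta\tau_T\ \ge\ c\tau_T,$$

where the last inequality uses $2c\ge c+\theta$. This contradicts the choice of $T$ and $j$. □

### A.4 THE THREE PROTOCOLS

*Proof of Theorem 1.* By Lemma 2, we can let $M\to\infty$ along a subsequence on which $C$ strictly decreases to one and the condition number increases. All the geometric claims then hold.

The box $[2c,R]^p$ contains $[1/2,3/2]^p$, so it contains all the stated starting directions. Let $r\ge2K_0(\gamma_0+\epsilon)$ and put $N=r/(2K_0\gamma_0)\ge1$. The condition on $r$ in Proposition 1 then holds. It remains to check (7), which does not involve $x_0$.

(i) Under epoch permutations, the number of occurrences of a label in the first $T$ steps is within one of $T/n$. So (7) holds with $\nu=1/n$.

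(ii) For each $i$, the variables $(\xi_t^i)_{t\ge0}$ are independent Bernoulli variables with mean $\nu=1-(1-1/n)^s\le s/n$. By Hoeffding's inequality (Hoeffding, 1963), a sum of $T$ such variables deviates from its mean by more than $\lambda$ with probability at most $2\exp(-2\lambda^2/T)$. Hence (7) fails with probability at most

$$2n\sum_{T\ge1}\exp\Big(-\frac{2(N+\omega T)^2}{T}\Big)\le2n\exp(-4\omega N)\sum_{T\ge1}\exp(-2\omega^2T)\le\frac n{\omega^2}\exp\Big(-\frac{2\omega r}{K_0\gamma_0}\Big).$$

Both parts follow with $K=\max\{2K_0,\ n/\omega^2,\ K_0/(2\omega)\}$. □

**Remark** (An exact outward ray)**.** The starting direction in Anonymous (2026) also satisfies $U(e)=-e$, where $U(x)$ is the stationary mean update at $\epsilon=0$ with the iterate held at $x$. Our proof does not need such a direction, but for each protocol the box contains one.

Hold $x=(\lambda\mathbf 1,1)$ with $2c\le\lambda\le R$. The head input is the constant $-h<0$, so the head entry of $U$ is $-1$. By symmetry, the tail entries have a common value $-V(\lambda)$. Here $1\le\phi_j=ah-\lambda<ah$ and $n\ge s$, so no input vanishes. Thus $V$ is continuous by dominated convergence.

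The proof of Lemma 1 also works for an infinite past, and the spike is again at most $4a^2Rn\phi_j$. So $-u_j\ge3c$ unless the label of $j$'s group occurred in the last $L$ steps, which has frequency at most $Ls/n<c/R$. Therefore $2c<V\le R/2$, and the intermediate value theorem gives a $\lambda$ with $V(\lambda)=\lambda$. The direction $(\lambda\mathbf 1,1)$ is then an outward ray in the interior of $[2c,R]^p$. Conclusions (i) and (ii) hold on a neighborhood of it.

## B PROOF OF THE SCALAR INEQUALITY

Dividing the stream by $\mu$ and $\epsilon$ by $|\mu|$, we may assume $\mu=1$. Write $m=m_0$, $v=v_0$ and $u=m/(\sqrt v+\epsilon)$. Then $\mathbb Em=1$, $\mathbb Ev=C$ and $\mathbb Eu=J_\epsilon$.

**Two moment bounds.** Jensen's inequality gives $\sqrt v\ge(1-b)\sum_lb^ld_{-l}$, so $\mathbb E\sqrt v\ge1$.

We next show $\mathbb Eu^2\le1$. If $b=0$, then $m^2=v$ and this is immediate. Otherwise put $\pi_l=(1-b)b^l\,\mathbb E[d_{-l}^2/v]$. These numbers sum to one, and

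$$\sum_{l\ge k}\pi_l=b^k\,\mathbb E\frac{v_{-k}}{v_0}\ge b^k\big(1+\mathbb E\log v_{-k}-\mathbb E\log v_0\big)=b^k.$$

This use of stationarity is taken from Anonymous (2026). It says that $\pi$ stochastically dominates the geometric law $(1-b)b^l$. Since $(q/b)^l$ is nonincreasing and $m^2\le(1-q)\sum_lq^ld_{-l}^2$,

$$\mathbb Eu^2\le\mathbb E\frac{m^2}v\le\frac{1-q}{1-b}\sum_l\Big(\frac qb\Big)^l\pi_l\le(1-q)\sum_lq^l=1.$$

**The square.** Using $u\sqrt v=m-\epsilon u$ and the two bounds,

$$\begin{aligned}0\le\mathbb E\Big(1+u-\frac{2\sqrt v}C\Big)^2&=1+\mathbb Eu^2+\frac4C+2J_\epsilon-\frac4C\,\mathbb E\sqrt v-\frac4C(1-\epsilon J_\epsilon)\\&\le2-\frac4C+2\Big(1+\frac{2\epsilon}C\Big)J_\epsilon.\end{aligned}$$

Rearranging gives (5).

**Sharpness.** Set $\epsilon=0$, and assume $\bar b>0$ without loss of generality. A constant stream settles $C=1$. For $C>1$ we use the two-block stream of Anonymous (2026). Let $\lambda=(\lfloor n/C\rfloor+2)/n$. A period consists of $\lambda n$ copies of $1+\sqrt{(C-1)(1-\lambda)/\lambda}$, followed by $(1-\lambda)n$ copies of

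$$-\chi:=1-\sqrt{(C-1)\lambda/(1-\lambda)}.$$

The mean is one, the second moment is $C$, and the entries are $O_C(1)$. The identity $(1+\chi)^2=1+(C\lambda-1)/(1-\lambda)$ gives $1/(3n)\le\chi\le1$ for large $n$.

Choose $\ell=O_{\bar b}(\log n)$ with $\bar b^\ell\le n^{-3}$. After $\ell$ steps in the negative block, $m=-\chi+O_C(n^{-3})$ and $v=\chi^2+O_C(n^{-3})$. So $u=-1+O_C(1/n)$ on a fraction at least $1-\lambda-\ell/n$ of the phases. The bound $\mathbb Eu^2\le1$ takes care of all other phases:

$$J_0=\tfrac12\mathbb E(1+u^2)-\tfrac12\mathbb E(1-u)^2\le1-\big(2-O_C(1/n)\big)\Big(1-\lambda-\frac\ell n\Big)=\frac2C-1+O_{C,\bar b}\Big(\frac{\log n}n\Big).$$

This completes the proof of Theorem 2. □
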